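# On the connected components of the singular value distribution of empirical autocovariance matrices in the high-dimensional case

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous étudions le support de l'équivalent déterministe de la distribution des carrés des valeurs singulières de l'autocovariance empirique entre passé et futur d'un bruit blanc gaussien, lorsque $ML/N\le 1$. Nous déterminons les masses que peuvent porter ses composantes connexes, l'asymptotique de leur nombre maximal, et les modules de continuité du spectre de la covariance qui garantissent sa connexité.

**Abstract** – Consider the empirical autocovariance matrix between $L$ past and $L$ future values of an $M$-dimensional complex Gaussian white noise with covariance $R$, computed from $N$ samples, with $c=ML/N\le1$. Tieplova, Loubaton and Pastur obtained a deterministic equivalent $\nu$ of the distribution of its squared singular values. They showed that the support of $\nu$ is eventually an interval if the eigenvalues of $R$ satisfy a Hölder condition with exponent larger than $1/2$. We determine how far this result can be improved, and how disconnected the support can be. For every $R$, the component containing $0$ has mass larger than $7/9$, and we find the best constant for each $c$. The masses that the components can carry for some $(c,R)$ are characterized by explicit square-root inequalities. The largest possible number of components is $(K(c)+o(1))\sqrt M$, with $K(c)$ explicit. For spectra bounded above and below, a modulus of continuity $\omega$ forces connectedness if and only if $\int_0^1\omega^{-2}=\infty$. Hence the exponent $1/2$ still gives one component, while every smaller exponent allows $(K(c)-\delta)\sqrt M$ components for any $\delta>0$.

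## 1 Introduction

Subspace identification methods estimate a state space model from the large singular values of the empirical autocovariance matrix between the past and the future of the observation. If the dimension $M$ is comparable with the sample size $N$, the additive noise also produces singular values of order one. A group of singular values that detaches from the others is naturally attributed to the signal. It is therefore important to know which detached groups the noise can produce on its own when its spatial covariance $R$ is unknown.

In the absence of signal, it is shown in [12], and in the detailed version [8], that the squared singular values stay close to the support $\mathcal S_N$ of a deterministic measure $\nu_N$. Proposition 2 of [12] states that $\mathcal S_N$ is an interval for large $N$ if the ordered eigenvalues of $R$ satisfy

$$|\lambda_k-\lambda_l|\le C\left(\frac{|k-l|}{M}\right)^{\alpha}\tag{1}$$

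for some $\alpha>1/2$. In this paper, we find the optimal form of this statement and the worst behaviour that is possible without it.

The answers differ markedly from those for sample covariance matrices with fewer variables than samples. There, the criterion of [9] shows that sufficiently distant groups of population eigenvalues always give distinct components, whatever their sizes, so that $M$ components are possible. Moreover, each population eigenvalue above a gap gives one sample eigenvalue [2]. In the present model, each eigenvalue of $R$ above a gap gives two singular values per lag. Fewer than one ninth of the eigenvalues of $R$ can lie above a gap, however large they are, and the number of components is at most of order $\sqrt M$.

Let us indicate the closest earlier works. The papers [8, 12] describe $\mathcal S_N$ for a given $R$, and this description is our starting point. For the separable covariance model, [4] bounds the number of components by the product of the numbers of components of the two population spectra. In our setting, we know of no earlier bound better than the number of distinct eigenvalues of $R$, and of no earlier description of the possible masses. A factor 2 already occurs in [11], where a signal of finite rank $r$ creates at most $2r$ outliers. Our mass formula is of the same kind as the band mass formula of [1], and we pass from masses to eigenvalue counts by the standard method of [5]. The role of inverse square integrals of the population spectrum is well known for deformed Wigner and sample covariance matrices [3, 6, 7], and our integral criterion is its counterpart. Lastly, the construction in Section 4.3 adapts the electrostatic argument of Stieltjes [10, §6.7].

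## 2 Assumptions and notations.

The vectors $(y_n)$ are independent, with complex Gaussian law $\mathcal N_c(0,R_N)$ on $\mathbb C^M$. The integer $L$ is fixed, $c_N=ML/N\le1$, and $c_N\to c_*>0$. In asymptotic statements we assume that $aI\le R_N\le bI$ for some constants $a,b>0$. The $n$-th columns of the $ML\times N$ matrices $\Sigma_p$ and $\Sigma_f$ are $N^{-1/2}(y_n^T,\dots,y_{n+L-1}^T)^T$ and $N^{-1/2}(y_{n+L}^T,\dots,y_{n+2L-1}^T)^T$. We put $B_N=\Sigma_f\Sigma_p^*\Sigma_p\Sigma_f^*$. The index $N$ is often omitted.

Let $\lambda_1\ge\dots\ge\lambda_M>0$ be the eigenvalues of $R$, and define

$$m(w)=\frac1M\sum_k\frac{\lambda_k}{w-\lambda_k},\qquad d(w)=\frac1M\sum_k\frac{\lambda_k^2}{(w-\lambda_k)^2},\qquad \phi(w)=cw^2m(w)\big(1+cm(w)\big).$$

We denote by $\Omega$ the set of real $w\notin\{\lambda_k\}$ such that $m(w)>0$ and $\phi'(w)>0$. It is contained in $(\lambda_M,\infty)$. We also put $q(w)=\#\{k:\lambda_k>w\}$.

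The deterministic equivalent $\nu$ of the eigenvalue distribution of $B_N$ depends only on $c$ and on the eigenvalue distribution of $R$. It is a probability measure on $\mathbb R^+$, and its support $\mathcal S$ contains $0$. We use three known results.

**(A)** ([12, Section 3], [8, Section 8].) There is a holomorphic map $w:\mathbb C^+\to\mathbb C^+$ such that

$$\phi(w(z))=z,\qquad \int\frac{d\nu(x)}{x-z}=\frac{w(z)}{z}\,\frac1M\mathrm{Tr}\,(R-w(z)I)^{-1}=-\frac{1+m(w(z))}{z}.$$

Its boundary values define a bijection from $(0,\infty)\setminus\mathcal S$ onto $\Omega$, with inverse $\phi$.

**(B)** ([12, Theorem 1].) Suppose that $0<x_1<x_2$ and that, for some $\epsilon>0$,

$$(x_1-\epsilon,x_2+\epsilon)\cap\mathcal S_N=\varnothing\quad\text{for all large }N.\tag{2}$$

Then, almost surely, $B_N$ has no eigenvalue in $[x_1,x_2]$ for large $N$.

**(C)** ([8, Section 9].) For each smooth compactly supported $\psi$,
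$$\mathbb E\,\mathrm{Tr}\,\psi(B_N)=ML\int\psi\,d\nu_N+O(1/N).$$

Results (B) and (C) are needed only for the second assertion of Theorem 1.

## 3 The main results.

We first relate the components of $\mathcal S$ to the eigenvalues of $R$.

**Theorem 1** *For each $x>0$ outside $\mathcal S$,*

$$\nu\big((x,\infty)\big)=\frac{2\,q(w(x))}{M}.\tag{3}$$

*If (2) holds, then almost surely, for large $N$, exactly $2L\,q(w_N(x_2))$ eigenvalues of $B_N$ are larger than $x_2$.*

The left side of (3) takes different values in different gaps. Thus $\mathcal S$ is a union of disjoint intervals $\mathcal S^0<\dots<\mathcal S^n$, where **$n$ is the number of non-zero values taken by $q$ on $\Omega$**. Denote these values by $q_1>\dots>q_n$, and put $q_0=M$, $q_{n+1}=0$ and $k_j=q_j-q_{j+1}$. We call $(k_0,\dots,k_n)$ the *profile* of $(c,R)$. By (3),

$$\nu(\mathcal S^0)=1-\frac{2q_1}{M},\qquad \nu(\mathcal S^j)=\frac{2k_j}{M}\quad(j\ge1).$$

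The next three theorems concern an arbitrary dimension $M$ and an arbitrary $R>0$. The first one gives the largest mass that can detach from $\mathcal S^0$. Define

$$p_*(c)=\min_{0\le\sigma\le1}\frac{\sigma^4+2(1-\sigma)^2/c}{(2+\sigma^2)^2}.\tag{4}$$

**Theorem 2** *For each $c\in(0,1]$ and $R>0$, it holds that $q_1/M<p_*(c)<1/9$. In particular, $\nu(\mathcal S^0)>1-2p_*(c)>7/9$. Conversely, if $0<q/M<p_*(c)$, then $R=\mathrm{diag}(\Lambda I_q,I_{M-q})$ has profile $(M-q,q)$ for all large $\Lambda$.*

The function $p_*$ decreases from $p_*(0^+)=1/9$ to $p_*(1)=(2-\sqrt3)/4$. When $c=1$, the best lower bound on $\nu(\mathcal S^0)$ is thus $\sqrt3/2$. If $c$ is left free, all the constraints on the masses can be listed.

**Theorem 3** *Positive integers $k_0,\dots,k_n$ with sum $M$ form the profile of some pair $(c,R)$, with $c\in(0,1]$, if and only if*

$$\sqrt{k_0}+\dots+\sqrt{k_{j-1}}+\sqrt{2(k_j+\dots+k_n)}<\sqrt{2M}\qquad\text{for }j=1,\dots,n.\tag{5}$$

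*In this case, one matrix $R$ has this profile for all sufficiently small $c$.*

For instance, the profile $(k,1,1)$ occurs if and only if $k\ge27$. Repeating each eigenvalue of $R$ the same number of times does not change $\nu$. By Theorem 1, the proportions allowed by (5) are therefore also realized by the eigenvalues of $B_N$ as $N\to\infty$.

We now turn to the number of components for a given $c$. Put $u_c=2/(1+\sqrt{1+8c})$ and

$$K(c)=\frac1\pi\int_0^{u_c}\sqrt{\frac{u}{1+2cu}-u^2}\;\frac{du}{u(1+u)}.\tag{6}$$

This function decreases from $K(0^+)=\sqrt2-1$ to $K(1)\simeq0.305$.

**Theorem 4** *For each $c\in(0,1]$ and $R>0$, the number $n+1$ of components of $\mathcal S$ satisfies*
$$n-\sqrt n\le K(c)\sqrt M.$$

The last result shows that the constant $K(c)$ is optimal, and gives the limits of Proposition 2 of [12].

**Theorem 5** *Let $\omega$ be continuous, concave and increasing on $[0,1]$, with $\omega(0)=0$. Consider the condition*

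$$|\lambda_{k,N}-\lambda_{l,N}|\le C\,\omega(|k-l|/M),\tag{7}$$

*where $C$ does not depend on $N$. All the sequences $(R_N)$ below are bounded above and below.*

*(i) Suppose that $\int_0^1\omega(t)^{-2}dt=\infty$ and that (7) holds for $k,l\le\lceil p_*(c_N)M\rceil$. Then $\mathcal S_N$ is an interval for large $N$. This is false if $p_*(c_N)$ is replaced by a constant smaller than $p_*(c_*)$.*

*(ii) If $\int_0^1\omega(t)^{-2}dt<\infty$, there is a sequence $(R_N)$ satisfying (7) for all $k,l$, with some $C$, such that $\mathcal S_N$ is disconnected for all large $N$.*

*(iii) For each $\alpha\in(0,1/2)$ and $\delta>0$, there is a sequence $(R_N)$ satisfying (1) for all $k,l$, with some $C$, such that $\mathcal S_N$ has at least $(K(c_*)-\delta)\sqrt M$ components for all large $N$.*

Thus the exponent $1/2$ is admissible in (1), and the condition is needed only on the top ninth of the spectrum. With a smaller exponent and an unrestricted constant $C$, the condition does not even lower the leading constant of Theorem 4. Note that (ii) and (iii), like Proposition 2 of [12], are statements about $\mathcal S_N$. Their gaps shrink with $N$, and we do not claim that these gaps are free of eigenvalues of $B_N$.

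## 4 Proofs.

### 4.1 Two lemmas, and the proof of Theorem 1

**Lemma 1** *For real $w\notin\{\lambda_k\}$, each of the following conditions is equivalent to $w\in\Omega$:*

$$m>0\quad\text{and}\quad d<\frac{m}{1+2cm};\tag{8}$$

$$\frac{(1-\sigma)^2}{2c}+\sigma^2m-d>0\quad\text{for all }\sigma\in[0,1].\tag{9}$$

*Proof.* Since $wm'=-(m+d)$, we have $\phi'=cw\,[m-d(1+2cm)]$, which gives (8). If (9) holds, the value $\sigma=1$ gives $m>d>0$. When $m>0$, the minimum of $(1-\sigma)^2/(2c)+\sigma^2m$ is $m/(1+2cm)$, attained at $\sigma=1/(1+2cm)\in(0,1)$. ∎

**Lemma 2** *Let $(k_0,\dots,k_n)$ be the profile of $(c,R)$. There is a matrix with the same profile, for the same $c$, whose distinct eigenvalues $\ell_0<\dots<\ell_n$ have multiplicities $k_0,\dots,k_n$.*

*Proof.* Choose $w_j\in\Omega$ with $q(w_j)=q_j$ for $1\le j\le n$. These points divide the eigenvalues into groups of sizes $k_0,\dots,k_n$. Replace each eigenvalue by the mean of its group.

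Fix $w>0$, and put $u=\lambda/(w-\lambda)$ and $v=1+u$. Then
$$\frac{\partial^2}{\partial\lambda^2}(\sigma^2u-u^2)=\frac{2v^3(\sigma^2+2-3v)}{w^2}.$$
This is negative for $0<\lambda<w$, where $v>1$, and for $\lambda>w$, where $v<0$. By Jensen's inequality, (9) remains true at each $w_j$. ∎

*Proof of Theorem 1.* As $\mathrm{Im}\,m<0$ on $\mathbb C^+$, principal logarithms define a holomorphic function
$$V(w)=\frac2M\sum_k\log(w-\lambda_k)+\log m+2m+\Big(1-\frac1c\Big)\log(1+cm)$$
on $\mathbb C^+$. Using $\frac1M\sum_k(w-\lambda_k)^{-1}=(1+m)/w$, we find
$$V'=(1+m)\Big(\frac2w+\frac{m'}m+\frac{cm'}{1+cm}\Big)=(1+m)\frac{\phi'}{\phi}.$$
By (A), the functions $V(w(z))$ and $\int\log(z-t)\,d\nu(t)$ have the same derivative. Let $z\to x\notin\mathcal S$ and take imaginary parts. Since $m(w(x))>0$, the two sides of (3) differ by a constant.

If $w\ge4\lambda_1$, then $0<m\le1/3$ and $d\le m/3$, so that $w\in\Omega$ by (8). For these $w$ we have $q(w)=0$, and $\phi(w)\to\infty$ as $w\to\infty$. The constant is thus zero. This proves (3), and shows that the sets $\mathcal S_N\subset[0,\phi_N(4b)]$ are uniformly bounded.

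Now assume (2), and put $Z=\|\Sigma_p\|^2+\|\Sigma_f\|^2$. We have $Z\le2Lb\|X\|^2/N$, where $X$ is a standard Gaussian $M\times(N+2L-1)$ matrix. Hence $\mathbb EZ^2=O(1)$, and $\mathbb P(Z>\kappa)\le e^{-N}$ for some constant $\kappa$.

Choose $x_3$ larger than $x_2$, $\kappa^2$ and all the $\max\mathcal S_N$. Let $\psi$ be smooth and compactly supported, equal to $0$ on $(-\infty,x_1]$ and to $1$ on $[x_2,x_3]$. The function $\chi(x)=x\psi'(x)^2\ge0$ vanishes on $\mathcal S_N$. By (C) and (3),
$$\mathbb E\,\mathrm{Tr}\,\psi(B_N)=2L\,q(w_N(x_2))+O(1/N),\qquad \mathbb E\,\mathrm{Tr}\,\chi(B_N)=O(1/N).$$
The maps $X\mapsto\Sigma_p,\Sigma_f$ are $\sqrt{Lb/N}$-Lipschitz for the Frobenius norm. The Gaussian Poincaré inequality therefore gives
$$\mathrm{Var}\,\mathrm{Tr}\,\psi(B_N)\le\frac CN\,\mathbb E\big[Z\,\mathrm{Tr}\,\chi(B_N)\big]=O(N^{-2}),$$
where we used $\mathrm{Tr}\,\chi(B_N)=O(N)$ on $\{Z>\kappa\}$. By the Borel–Cantelli lemma, $\mathrm{Tr}\,\psi(B_N)-2L\,q(w_N(x_2))\to0$ almost surely. By (B) and the choice of $x_3$, the trace is eventually the number of eigenvalues larger than $x_2$. Both terms are then integers, so they are eventually equal. ∎

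### 4.2 Proof of Theorem 2

Let $h(\sigma)$ be the function minimized in (4). Since $h'(0)<0<h'(1)$, its minimum is attained at some $\sigma_*\in(0,1)$, and $0<p_*<h(1)=1/9$. Define
$$\Phi(\sigma,u,p)=\frac{(1-\sigma)^2}{2c}+(1-p)(\sigma^2u-u^2)-p(1+\sigma^2).$$
Its maximum with respect to $u$ is attained at $u=\sigma^2/2$, and equals $(2+\sigma^2)^2(h(\sigma)-p)/4$.

Let $w\in\Omega$, $p=q(w)/M$ and $u_k=\lambda_k/(w-\lambda_k)$. If $\lambda_k>w$, then $u_k<-1$ and $\sigma^2u_k-u_k^2<-1-\sigma^2$. For the other indices, $\sigma^2u_k-u_k^2\le\sigma^4/4$. Hence (9) gives $\Phi(\sigma_*,\sigma_*^2/2,p)>0$, that is, $p<p_*$.

For the converse, put $u_*=\sigma_*^2/2$. At the point $(\sigma_*,u_*,p_*)$, both $\Phi$ and $\partial_u\Phi$ vanish. So does $\partial_\sigma\Phi$, because $h'(\sigma_*)=0$. The polynomial $\Phi(\cdot,u_*,p_*)$ has degree at most two and linear coefficient $-1/c$, so it equals $(\sigma-\sigma_*)^2/(2c\sigma_*)$. Since $0<u_*<1/2$, we have $\partial_p\Phi(\sigma,u_*,p)<0$. Thus $\Phi(\cdot,u_*,p)>0$ on $[0,1]$ when $p=q/M<p_*$.

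Take $R=\mathrm{diag}(\Lambda I_q,I_{M-q})$ and $w=1+1/u_*$. As $\Lambda\to\infty$, the left side of (9) converges uniformly to $\Phi(\sigma,u_*,p)$. Hence $w\in\Omega$ and $q(w)=q$ for large $\Lambda$. ∎

### 4.3 Proof of Theorem 3

We write $u_i(w)=\ell_i/(w-\ell_i)$ and $q_j=k_j+\dots+k_n$.

**Necessity.** Take the matrix of Lemma 2 and points $w_l\in\Omega\cap(\ell_{l-1},\ell_l)$. By (9) with $\sigma=1$, the function $\sum_ik_i(u_i-u_i^2)$ is positive at each $w_l$. Fix $j$. If $l\le j\le i$, then $u_i-u_i^2<-2$ at $w_l$. Consequently,
$$G(w)=2q_j+\sum_{i<j}k_i(u_i^2-u_i)$$
is negative at $w_1,\dots,w_j$. It tends to $+\infty$ at its poles and to $2q_j$ at infinity. It therefore has two distinct zeros in each of the $j$ intervals $(\ell_0,\ell_1),\dots,(\ell_{j-2},\ell_{j-1}),(\ell_{j-1},\infty)$. Call $\xi_i<\xi_i'$ those that follow $\ell_i$. As $G$ has degree $2j$,
$$G=2q_j\prod_{i<j}\frac{w-\xi_i}{w-\ell_i}\,\prod_{i<j}\frac{w-\xi_i'}{w-\ell_i}=2q_j\Big(1-\sum_{i<j}v_iu_i\Big)\Big(1-\sum_{i<j}v_i'u_i\Big).$$
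The coefficients $v_i,v_i'$ are positive by interlacing, and $v\ne v'$. Comparing the double poles gives $2q_jv_iv_i'=k_i$. At $w=0$, all the $u_i$ equal $-1$, and the Cauchy–Schwarz inequality gives
$$2M=G(0)=2q_j\Big(1+\sum v_i\Big)\Big(1+\sum v_i'\Big)>\Big(\sqrt{2q_j}+\sum_{i<j}\sqrt{k_i}\Big)^2 .$$

**Sufficiency.** We prove by induction on $n$ that (5) yields points $0<\ell_0<w_1<\ell_1<\dots<w_n<\ell_n$ such that

$$\sum_ik_i(u_i-u_i^2)>0\quad\text{at }w_1,\dots,w_n.\tag{10}$$

This means that $m>d$ at these points, so that (8) holds there for all small $c$. The case $n=0$ is empty. For $n\ge1$, we split the integers into a lower and an upper group.

*Choice of the splitting.* For $1\le j\le n$, put
$$a_i=\sqrt{k_i},\qquad A_j=\sum_{i<j}a_i,\qquad \gamma_j=\frac{A_j^2+2(M-q_j)}{2A_j}.$$
Condition (5) gives $A_j<\sqrt{2M}<\gamma_j$. Let $r$ be the smallest index at which $\gamma_j$ is minimal, and put $\gamma=\gamma_r$ and $\Delta=\gamma^2-2M>0$. Then

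$$(\gamma-A_j)^2=\Delta+2q_j+2A_j(\gamma_j-\gamma).\tag{11}$$

*The upper group.* For $j>r$, (11) gives
$$A_j-A_r\le\sqrt{\Delta+2q_r}-\sqrt{\Delta+2q_j}<\sqrt{2q_r}-\sqrt{2q_j}.$$
Hence $(k_r,\dots,k_n)$ satisfies (5), with $q_r$ in place of $M$. By induction, there are points $\ell_r<w_{r+1}<\dots<\ell_n$ such that $\sum_{i\ge r}k_i(u_i-u_i^2)>0$ at $w_{r+1},\dots,w_n$.

*The lower group.* In this step, $i$ and $l$ range over $0,\dots,r-1$. Put $\beta=\gamma-A_r>0$, so that $\beta^2=\Delta+2q_r$. On the set $0<\ell_0<\dots<\ell_{r-1}$, consider the energy
$$E=2\sum_{i<l}a_ia_l\log\Big(\frac1{\ell_i}-\frac1{\ell_l}\Big)+\sum_i(k_i-2\beta a_i)\log\ell_i .$$
After factoring $1/\ell_i$ out of the first logarithm, the coefficient of $\log\ell_i$ becomes $k_i-2a_i(\gamma-A_{i+1})$. The sum of these coefficients over $i<j$ is $2A_j(\gamma_j-\gamma)$, which is positive for $j<r$ and zero for $j=r$. Summation by parts gives
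$$E=2\sum_{i<l}a_ia_l\log\Big(1-\frac{\ell_i}{\ell_l}\Big)-2\sum_{j=1}^{r-1}A_j(\gamma_j-\gamma)\log\frac{\ell_j}{\ell_{j-1}}.$$
Thus $E$ depends only on the ratios $\ell_j/\ell_{j-1}$, and tends to $-\infty$ when one of them tends to $1$ or to $\infty$. It therefore attains its maximum (if $r=1$, it is identically zero). At a maximizer, for each $i$,

$$\ell_i\frac{\partial E}{\partial\ell_i}=k_i-2\beta a_i+2a_i\sum_{l\ne i}\frac{a_l\ell_l}{\ell_i-\ell_l}=0.\tag{12}$$

Let $P=\sum_ia_iu_i$. Expanding $(P-\beta)^2$ with the identity $u_iu_l=(\ell_lu_i-\ell_iu_l)/(\ell_i-\ell_l)$ and using (12), we obtain
$$\sum_{i<r}k_i(u_i-u_i^2)=\beta^2-(P-\beta)^2 .$$
The equation $P=\beta$ has a solution $w_j\in(\ell_{j-1},\ell_j)$ for each $1\le j<r$, and a solution $w_r>\ell_{r-1}$. At these points, the left side equals $\Delta+2q_r$.

*Gluing.* Multiply all the points of the upper group by $\Lambda$, and let $\Lambda\to\infty$. At $w_1,\dots,w_r$, the contribution of the upper group to (10) tends to $-2q_r$, so the total tends to $\Delta>0$. At the remaining points, the contribution of the upper group is unchanged, and that of the lower group tends to $0$. Hence (10) holds for large $\Lambda$. ∎

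### 4.4 Proof of Theorem 4

We may assume that $n\ge1$ and that $R$ is the matrix of Lemma 2. Put $p_j=k_j/M$ and $p=1-p_0$, so that $p<1/9$ by Theorem 2. We prove that

$$\sum_{j=1}^n\sqrt{p_j}\le K(c)+\sqrt p.\tag{13}$$

This is sufficient, because $\sum_{j\ge1}\sqrt{k_j}-(\sum_{j\ge1}k_j)^{1/2}$ is non-decreasing in each $k_j$, and is thus at least $n-\sqrt n$. Condition (8) is preserved when $c$ decreases, and $K$ is continuous. We may therefore assume that $c\notin\{1/2,1\}$.

The idea is that the square root of
$$F=d-\frac{m}{1+2cm}$$
is a Stieltjes transform, whose value at $0$ gives an identity for $\sum_j\sqrt{p_j}$.

**Step 1: zeros and poles.** The function $F$ has double poles at the $\ell_j$. It has simple poles at the $n+1$ solutions of $m=-1/(2c)$, namely $e_0<\ell_0$ and $e_j\in(\ell_{j-1},\ell_j)$ for $j\ge1$. At infinity, $F\sim-\mathrm{Tr}R/(Mw)$. Hence $F$ has $3n+2$ finite zeros.

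The limit of $F$ is $+\infty$ on both sides of $\ell_j$ and on the left of $e_j$, and is $-\infty$ on the right of $e_j$. For $j\ge1$, the interval $(\ell_{j-1},e_j)$ contains a point of $\Omega$, where $F<0$. We thus find zeros
$$e_j'\in(e_j,\ell_j)\ \ (0\le j\le n),\qquad \xi_j<\xi_j'\text{ in }(\ell_{j-1},e_j)\ \ (1\le j\le n),\qquad \xi_{n+1}>\ell_n .$$
These are all the zeros.

**Step 2: the square root.** Let $w\in\mathbb C^+$. The factorization of $F$ shows that a continuous determination of $\arg F(w)$ is the sum of the angles under which the following two sets are seen from $w$:
$$\bigcup_{j=0}^n[\ell_j,\xi_{j+1}],\qquad\qquad \bigcup_{j=0}^n[e_j,e_j']\ \cup\ \bigcup_{j=1}^n[\ell_{j-1},\xi_j']\ \cup\ [\ell_n,\infty).$$
Each set is a disjoint union of intervals, so each angle belongs to $(0,\pi)$. Consequently, $F$ has a holomorphic square root $H:\mathbb C^+\to\mathbb C^+$.

The function $H$ is $O(|w|^{-1/2})$ at infinity. It has simple poles at the $\ell_j$ and integrable singularities at the $e_j$. With $F_-=\max(-F,0)$, its Nevanlinna representation is therefore
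$$H(w)=\sum_{j=0}^n\frac{\ell_j\sqrt{p_j}}{\ell_j-w}+\frac1\pi\int_{\mathbb R}\frac{\sqrt{F_-(t)}}{t-w}\,dt .$$
We let $w\to0$ and take real parts:

$$\mathrm{Re}\,H(0)=\sum_{j=0}^n\sqrt{p_j}+\frac1\pi\int_{\ell_0}^\infty\sqrt{F_-}\,\frac{dt}t+\frac{J_R}\pi,\qquad J_R=\mathrm{p.v.}\!\int_{-\infty}^{\ell_0}\sqrt{F_-}\,\frac{dt}{t}.\tag{14}$$

The left side does not depend on $R$. Indeed, $F(0)=2(1-c)/(1-2c)$. If $1/2<c<1$, then $\mathrm{Re}\,H(0)=0$. If $c<1/2$, then $e_0>0$, the representing measure is carried by $(0,\infty)$, and $H(0)=\sqrt{F(0)}$.

Identity (14) also holds for $R=I$, with $n=0$. In that case, the substitution $u=1/(t-1)$ shows that its middle term is $K(c)$. Comparing the two identities gives

$$\sum_{j=1}^n\sqrt{p_j}\le K(c)+1-\sqrt{1-p}+\frac{J_I-J_R}{\pi}.\tag{15}$$

**Step 3: comparison of $J_I$ and $J_R$.** The variable $y=-m(t)$ increases from $0$ to $\infty$ on $(-\infty,\ell_0)$. It equals $1$ at $t=0$, and $dt/t=dy/(d-y)$.

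The numbers $v_j=t/(\ell_j-t)$ have the same sign, and $|v_j|\le|v_0|$. For the weights $p_j$, their mean is $y-1$ and their variance is $d-y^2$. Since $\sum p_jv_j^2\le|v_0||y-1|\le(y-1)^2/p_0$, we can write
$$d=y^2+\varepsilon(y-1)^2,\qquad 0\le\varepsilon=\varepsilon(y)\le\frac p{1-p}.$$
Let $g$ be the positive part of $y/(2cy-1)-y^2$. It vanishes outside $[1/(2c),1/c]$. Let $g_\varepsilon$ be the positive part of $g-\varepsilon(y-1)^2$. Then
$$J_R=\mathrm{p.v.}\!\int\frac{\sqrt{g_\varepsilon}\,dy}{(y-1)(y+\varepsilon(y-1))},$$
and $J_I$ is the same integral with $\varepsilon=0$. Hence
$$J_I-J_R=\int_{1/(2c)}^{1/c}\left[\frac{\sqrt g-\sqrt{g_\varepsilon}}{y(y-1)}+\frac{\varepsilon\sqrt{g_\varepsilon}}{y(y+\varepsilon(y-1))}\right]dy .$$
We have $0\le\sqrt g-\sqrt{g_\varepsilon}\le\sqrt\varepsilon\,|y-1|$. As $y\ge1/2$, we also have $y+\varepsilon(y-1)\ge(1-\varepsilon)y$. Finally,
$$\int\frac{\sqrt g}{y^2}\,dy\le\int_{1/(2c)}^{1/c}\frac{dy}{y^{3/2}\sqrt{2cy-1}}=2\sqrt c\le2 .$$
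It follows that
$$J_I-J_R\le\sqrt{\frac p{1-p}}\,\log2+\frac{2p}{1-2p}.$$
Since $p<1/9$ and $1-\sqrt{1-p}\le p$, the right side of (15) is at most $K(c)+(1/3+0.24+0.28)\sqrt p$. This proves (13). ∎

### 4.5 Proof of Theorem 5

**(i)** On $\Omega$, we have $d<m\le\sqrt d$, so that $d<1$. Suppose that $w\in\Omega$ and $q=q(w)\ge1$. Put $k_*=\lceil p_*(c_N)M\rceil$, which is at least $M/15$. By Theorem 2, $q+1\le k_*$. As $\lambda_{q+1}<w<\lambda_q$, condition (7) gives
$$\lambda_{q+1-j}-w\le C\omega(j/M)\ \ (1\le j\le q),\qquad w-\lambda_{q+j}\le C\omega(j/M)\ \ (1\le j\le k_*-q).$$
One of $q$ and $k_*-q$ is at least $M/30$. Hence
$$1>d(w)\ge\frac{a^2}{C^2M}\sum_{1\le j\le M/30}\omega(j/M)^{-2}\ge\frac{a^2}{C^2}\int_{1/M}^{1/30}\frac{dt}{\omega(t)^2},$$
which is impossible for large $M$.

For the last assertion, let $0<p<p_*(c_*)$, and take the matrix of Theorem 2 with $q=\lceil pM\rceil$. Its $q$ largest eigenvalues are equal. By continuity in the argument of Section 4.2, a fixed $\Lambda$ produces a gap for all large $N$.

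**(ii)** Put $I_\omega=\int_0^1\omega^{-2}$, and choose
$$\lambda_k=\max\Big(1,\ 4-C\omega\Big(\frac{k-1}M\Big)\Big),\qquad w=4-\frac C2\,\omega(1/M).$$
Condition (7) holds because $\omega$ is subadditive. For large $M$, we have $q(w)=1$.

The proportion of eigenvalues larger than $1$ is at most $1/M+9I_\omega/C^2$. For such an eigenvalue, $|w-\lambda_k|\ge\frac C2\omega(\max(k-1,1)/M)$. Their total contribution to $d(w)$ is thus at most $128I_\omega/C^2$, and their contribution to $m(w)$ is $O(1/C)$ by the Cauchy–Schwarz inequality. Taking $C$ large and then $M$ large makes $(m,d)$ arbitrarily close to $(1/3,1/9)$. Since $\frac19(1+\frac23)<\frac13$, condition (8) holds.

**(iii)** For $w>1$, put $u=1/(w-1)$ and $f(w)=u/(1+2c_*u)-u^2$. By (6), we can choose an interval $[\kappa',\kappa]\subset(1,\infty)$ on which $f>0$, and $\theta\in(0,1)$, such that
$$\rho(w)=\frac{\theta\sqrt{f(w)}}{\pi w}\qquad\text{satisfies}\qquad\int_{\kappa'}^\kappa\rho>K(c_*)-\frac\delta2 .$$
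Let $n_M=\lfloor\sqrt M\int_{\kappa'}^\kappa\rho\rfloor$. For $0\le x\le n_M$, define $\tau(x)$ by $\int_{\kappa'}^{\tau(x)}\rho=x/\sqrt M$. Let $\eta\in(0,1)$ be small. The constants implied below do not depend on $\eta$ or $M$.

The spectrum of $R_N$ consists of three families, whose multiplicities are added when points coincide.

1. The points $\tau(0),\dots,\tau(n_M)$, each taken once. They create the gaps.
2. For each $r\ge0$, the points of the grid $D_r=\{1+(\kappa-1)i2^{-r}:0\le i\le2^r\}$, each taken $\lfloor\eta M2^{-r/\alpha}\rfloor$ times. They enforce (1).
3. The point $1$, taken as many times as needed to reach $M$ eigenvalues.

The second family has $O(\eta M)$ elements, and involves only levels $r$ with $2^r\le M^\alpha$.

*The Hölder condition.* Suppose that $\lambda_k>\lambda_l$, and let $r$ be the smallest integer with $(\kappa-1)2^{-r}<\lambda_k-\lambda_l$. The interval $(\lambda_l,\lambda_k)$ contains a point of $D_r$, so that $l-k\ge\eta M2^{-r/\alpha}$. Therefore
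$$\lambda_k-\lambda_l\le2(\kappa-1)2^{-r}\le2(\kappa-1)\Big(\frac{l-k}{\eta M}\Big)^\alpha .$$

*The gaps.* Put $w_j=\tau(j+1/2)$ for $0\le j<n_M$. The values $q(w_j)$ are distinct and non-zero. Fix $\gamma\in(1,1/(2\alpha))$. Call $w_j$ *good* if
$$\mathrm{dist}(w_j,D_r)\ge\eta^{1/4}2^{-\gamma r}\quad\text{whenever }2^r\le M^\alpha.$$
The spacing of the $w_j$ is of order $M^{-1/2}$. The number of points that are not good is thus at most
$$\sum_{2^r\le M^\alpha}(2^r+1)\Big(1+O\big(\eta^{1/4}2^{-\gamma r}\sqrt M\big)\Big)=O\big(M^\alpha+\eta^{1/4}\sqrt M\big).$$

We check (8) at a good point $w_j$. The contribution of the second family to $d(w_j)$ is
$$O\Big(\sum_r\eta\,2^{-r/\alpha}\big(\eta^{-1/2}4^{\gamma r}+4^r\big)\Big)=O(\eta^{1/2}).$$
By the mean value theorem, that of the first family is
$$\sum_i\frac{\tau(i)^2\rho(\zeta_{ij})^2}{(i-j-1/2)^2},$$
with $\zeta_{ij}$ between $\tau(i)$ and $w_j$. The numerators are bounded, and equal $w_j^2\rho(w_j)^2+o(1)$ when $|i-j|$ is bounded. Since $\sum_{i\in\mathbb Z}(i-1/2)^{-2}=\pi^2$, this contribution is at most $\theta^2f(w_j)+o(1)$, uniformly in $j$.

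The first two families contain a proportion $O(\eta)+o(1)$ of the eigenvalues. By the Cauchy–Schwarz inequality, they contribute $O(\eta^{1/2})+o(1)$ to $m(w_j)$. With $u=1/(w_j-1)$, we obtain
$$m=u+O(\eta^{1/2})+o(1),\qquad d\le u^2+\theta^2f(w_j)+O(\eta^{1/2})+o(1),$$
and therefore
$$\frac m{1+2c_Nm}-d\ge(1-\theta^2)\min_{[\kappa',\kappa]}f-O(\eta^{1/2})-o(1).$$
If $\eta$ is small enough and $M$ is large, all the good points belong to $\Omega$, and there are at least $(K(c_*)-\delta)\sqrt M$ of them. ∎

## 5 Conclusion

We have determined how far the support of the deterministic equivalent can be from a single interval when $c\le1$. The detached components have total mass less than $2p_*(c)<2/9$, and their number is at most $(K(c)+o(1))\sqrt M$. Both constants are optimal for each $c$. The inequalities (5) describe all the masses that occur for some $c$. For spectra bounded above and below, the Hölder condition of [12] can be weakened to $\int_0^1\omega^{-2}=\infty$ on the top fraction $p_*(c)$ of the spectrum, and neither requirement can be relaxed. Two questions are left open: the exact set of profiles with three or more components for a prescribed $c$, and the behaviour of the random eigenvalues in gaps whose width tends to zero.
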